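# Past and Future as Two More Groups: A Short Proof of Joint Identification of Structural Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural role of a latent coordinate records which observation groups depend on it, whether it has a parent in the previous state, and whether it has a child in the next. Li, Zhang, and Zheng (2026) proved that, under variability and sparsity conditions, one permutation matches the true roles with the learned ones. Their proof identifies three kinds of support in turn and aligns them through the zero pattern of a Jacobian. We give a shorter proof. Derivatives of the log transition density with respect to the past and the future behave as two extra observation groups. The chain rule then shows that the true and learned supports describe the same subspaces in two bases, and inclusion–exclusion completes the argument. The proof needs no transformation law for cross-Hessians, no determinant expansion, and no faithfulness assumption.

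## 1 Introduction

A latent variable model can fit the data exactly and still use coordinates unrelated to those that generated them (Hyvärinen & Pajunen, 1999). Consider a network of weather stations. One hidden factor may appear only at coastal stations, respond to yesterday's conditions, and affect tomorrow's. Another may appear everywhere and leave no trace a day later. We would like a fitted model to contain the right number of factors of each kind, even if it cannot recover their values. This leads to the question:

> *Why must a sparse model of the data combine these attributes as the true model does?*

Sparsity is known to identify several kinds of latent structure. On the observation side, it recovers sources and their incidence with observed variables (Zheng et al., 2022; 2025; 2026). On the temporal side, it recovers delayed graphs and active supports (Lachapelle et al., 2022; 2026; Li et al., 2025). Li et al. (2026) combine the two sides. Their main result, Theorem 3.5, states that group expression $\mathbb A$, incoming influence $\mathbb B$, and outgoing influence $\mathbb C$ are identified under a single permutation.

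The difficulty lies in how the supports overlap. Two models can each have one receiver and one transmitter of delayed influence, while these are the same coordinate in only one of the models. Li et al. (2026) exclude this by deriving three families of zeros in the Jacobian of the change of latent coordinates. They then select a permutation from a nonzero term of its determinant.

Our proof computes the overlaps directly. Each support corresponds to a subspace spanned by gradients, and this subspace is the same for both models. The size of an overlap is the dimension of an intersection, which does not depend on a basis. **Conceptually,** we put past, future, and observation groups on the same footing, so that one argument covers them all. **Theoretically,** we obtain the full theorem, under slightly weaker assumptions, from one lemma and a dimension count.

## 2 Preliminaries

This section recalls the model and the identification target of Li et al. (2026).

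**Data-generating process.** Write $[n]=\{1,\dots,n\}$. For $s\in[T]$, the latent state $Z_s$ has full support in a domain $\mathcal Z_s\subseteq\mathbb R^N$. Starting from $Z_1$, states and observations are generated by

$$
Z_{s,i}=f_i\bigl(\mathrm{Pa}(Z_{s,i}),\epsilon_{s,i}\bigr),\qquad X_s=g_s(Z_s)\in\mathbb R^{d_x}.
$$

The parents of $Z_{s,i}$ are coordinates of $Z_{s-1}$, and the noises are independent of each other and of $Z_1$. The binary matrix $G_s$ has $(G_s)_{i,j}=1$ exactly when $Z_{s-1,j}$ is a parent of $Z_{s,i}$. Since the noises are independent, the transition density is a product,

$$
p_s(z_s\mid z_{s-1})=\prod_{i=1}^N p_{s,i}(z_{s,i}\mid z_{s-1}), \tag{1}
$$

whose $i$th factor depends on $z_{s-1}$ only through the parents of $Z_{s,i}$. We take domains to be open and use continuous versions of densities; Appendix A.4 comments on these conventions.

A learned model has the same form, and its objects carry hats. We write $J_\phi$ for the Jacobian of $\phi$.

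**Definition 2.1 (Coordinate subspace).** Let $e_1,\dots,e_N$ be the standard basis. For $S\subseteq[N]$, put $\mathbb R^N_S=\operatorname{span}\{e_i:i\in S\}$.

**Definition 2.2 (Observational equivalence).** Two models are observationally equivalent when $(X_1,\dots,X_T)$ has the same law under both.

**Grouped observations and structural roles.** Fix $t\in\{2,\dots,T-1\}$ and a partition $I_1,\dots,I_K$ of $[d_x]$ into groups. There are $K+2$ supports, indexed by the set of *views* $\Lambda=[K]\cup\{\mathbb B,\mathbb C\}$:

$$
\begin{aligned}
\mathcal S_k&=\{i:\ \partial_i g_{t,r}\not\equiv0\text{ for some }r\in I_k\},\qquad k\in[K],\\
\mathcal S_{\mathbb B}&=\{i:\ \text{row } i\text{ of }G_t\text{ is nonzero}\},\\
\mathcal S_{\mathbb C}&=\{i:\ \text{column } i\text{ of }G_{t+1}\text{ is nonzero}\}.
\end{aligned}
$$

Their indicators are $\mathbb A^{(k)}_{t,i}$, $\mathbb B_{t,i}$, and $\mathbb C_{t,i}$. Together these form the *structural role* of coordinate $i$, which we also regard as the set $\{\rho\in\Lambda:i\in\mathcal S_\rho\}$. For $P\subseteq\Lambda$, the *role class* $\mathcal R_P$ consists of the coordinates whose role is $P$. The role classes partition $[N]$.

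## 3 Identifiability Theory

Lemma 3.1 shows that a family of functions attached to each view depends only on the learned support of that view. Theorem 3.2 deduces joint identification, and Corollary 3.3 is the statement of Li et al. (2026). Appendix A contains all proofs.

### 3.1 Treating past and future as observation groups

An observation group is a family of functions of the current state $z\in\mathcal Z_t$. We obtain two more families by differentiating the log transition densities with respect to the neighboring state $y$:

$$
\begin{aligned}
\mathcal F_k&=\{\,z\mapsto g_{t,r}(z):\ r\in I_k\,\},\qquad k\in[K],\\
\mathcal F_{\mathbb B}&=\{\,z\mapsto \partial_{y_j}\log p_t(z\mid y):\ j\in[N],\ y\in\mathcal Z_{t-1}\,\},\\
\mathcal F_{\mathbb C}&=\{\,z\mapsto \partial_{y_j}\log p_{t+1}(y\mid z):\ j\in[N],\ y\in\mathcal Z_{t+1}\,\}.
\end{aligned}
$$

These families are defined from the true model alone.

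**Lemma 3.1 (Dependence on the learned support).** *Suppose that the true and learned models are observationally equivalent and that:*

*i. The maps $g_t,\widehat g_t$ are $C^1$. For $s\in\{t-1,t,t+1\}$, the maps $g_s,\widehat g_s$ are embeddings with the same image, and $h_s=\widehat g_s^{-1}\circ g_s$ is a $C^1$ diffeomorphism. In both models, the transition densities into times $t$ and $t+1$ are positive and $C^2$.*

*Then $\partial_v(\varphi\circ h_t^{-1})\equiv0$ for every $\rho\in\Lambda$, $\varphi\in\mathcal F_\rho$, and $v\notin\widehat{\mathcal S}_\rho$.*

For an observation group, this restates the definition of the learned support. For a temporal view, it holds because no factor of the learned density contains both an inactive coordinate and the neighboring state. After this lemma, the proof no longer distinguishes between views.

### 3.2 Joint identification by counting dimensions

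We now add one variability condition and one sparsity condition.

**Theorem 3.2 (Joint identifiability of structural roles).** *In the setting of Lemma 3.1, suppose also that:*

*ii. There is a point $z^\star\in\mathcal Z_t$ such that $\operatorname{span}\{\nabla\varphi(z^\star):\varphi\in\mathcal F_\rho\}=\mathbb R^N_{\mathcal S_\rho}$ for every $\rho\in\Lambda$.*

*iii. $\sum_{\rho\in\Lambda}|\widehat{\mathcal S}_\rho|\le\sum_{\rho\in\Lambda}|\mathcal S_\rho|$.*

*Then some permutation $\sigma_t$ of $[N]$ satisfies $\widehat{\mathcal R}_P=\sigma_t(\mathcal R_P)$ for all $P\subseteq\Lambda$. Equivalently, for all $i\in[N]$,*

$$
\Bigl(\{\widehat{\mathbb A}^{(k)}_{t,\sigma_t(i)}\}_{k=1}^K,\ \widehat{\mathbb B}_{t,\sigma_t(i)},\ \widehat{\mathbb C}_{t,\sigma_t(i)}\Bigr)
=\Bigl(\{\mathbb A^{(k)}_{t,i}\}_{k=1}^K,\ \mathbb B_{t,i},\ \mathbb C_{t,i}\Bigr).
$$

Assumption (ii) asks each view to detect every direction in its true support. Assumption (iii) leaves the learned model no spare coordinate in any view.

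Li et al. (2026) phrase their temporal assumptions through the cross-Hessian

$$
M_s(z_{s+1},z_s)=\nabla_{z_{s+1}}\nabla_{z_s}^{\top}\log p_{s+1}(z_{s+1}\mid z_s).
$$

**Corollary 3.3 (Li et al., 2026, Theorem 3.5).** *In the setting of Lemma 3.1, the conclusion of Theorem 3.2 holds if:*

*a. At some point $z^\star$, the rows of $J_{g_t}(z^\star)$ indexed by $I_k$ span $\mathbb R^N_{\mathcal S_k}$ for every $k\in[K]$.*

*b. For each $z\in\mathcal Z_t$, as $y$ varies, the matrices $M_{t-1}(z,y)$ span the space of matrices supported on $G_t$, and the matrices $M_t(y,z)$ span the space of matrices supported on $G_{t+1}$.*

*c. $\sum_{k}|\widehat{\mathcal S}_k|\le\sum_{k}|\mathcal S_k|$, $\ |\widehat{\mathcal S}_{\mathbb B}|\le|\mathcal S_{\mathbb B}|$, and $|\widehat{\mathcal S}_{\mathbb C}|\le|\mathcal S_{\mathbb C}|$.*

The original statement also assumes faithfulness: in both models, an edge is present exactly when its cross-Hessian entry is not identically zero. We do not use this assumption.

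**Discussion.** The original proof passes through three support identification results and an alignment lemma. The table shows what replaces their ingredients.

| Task | Li et al. (2026) | This paper |
|---|---|---|
| Compare the transitions | Derive the cross-Hessian transformation law, invert the Jacobians at $t\pm1$, and apply faithfulness | Check which terms of a log density contain a given coordinate |
| Compare the supports | Derive zeros of $J_{h_t^{-1}}$ for $\mathbb A$, $\mathbb B$, and $\mathbb C$ in turn | Apply the chain rule once for all views |
| Align the supports | Extract a permutation from the Leibniz formula and check it on each support | Count the role classes by inclusion–exclusion |

Their Appendix B gives a more compact form of the temporal argument, for longer lags and instantaneous edges. That version still rests on the transformation law and the Leibniz formula. Here the learned cross-Hessian is never formed, and any bijections between corresponding role classes give the permutation.

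## 4 Conclusion

Joint identification of structural roles comes down to one fact: the true and learned coordinates give two bases adapted to the same $K+2$ subspaces. The dimensions of the intersections of these subspaces determine how many coordinates have each role. Like the original theorem, the result concerns one time point and exact equality of distributions. It does not address estimation from finite samples.

## A Proofs

### A.1 Proof of Lemma 3.1

If $\rho=k\in[K]$, then $\varphi\circ h_t^{-1}=\widehat g_{t,r}$ for some $r\in I_k$, and the claim is the definition of $\widehat{\mathcal S}_k$.

For the temporal views, let $s\in\{t,t+1\}$. By observational equivalence, $(h_{s-1}(Z_{s-1}),h_s(Z_s))$ has the law of $(\widehat Z_{s-1},\widehat Z_s)$. Write $\widehat z_{s-1}=h_{s-1}(z_{s-1})$ and $\widehat z_s=h_s(z_s)$. A change of variables and Eq. (1) for the learned model give

$$
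\log p_s(z_s\mid z_{s-1})=\sum_{u=1}^N\log\widehat p_{s,u}(\widehat z_{s,u}\mid\widehat z_{s-1})+\log|\det J_{h_s}(z_s)|. \tag{2}
$$

Regard this as a function of $\widehat z_t$ and the neighboring state $y$. No term on the right involves both $\widehat z_{t,v}$ and $y$:

- For $\rho=\mathbb B$, take $s=t$ and $y=z_{t-1}$. The coordinate $\widehat z_{t,v}$ enters only the summand $u=v$ and the last term. The former is free of $y$ because $v$ has no parent, and the latter depends only on $z_t$.
- For $\rho=\mathbb C$, take $s=t+1$ and $y=z_{t+1}$. Since $v$ has no child, $\widehat z_{t,v}$ enters no term.

Changing $\widehat z_{t,v}$ alone therefore changes the left side of Eq. (2) by an amount independent of $y$. Its derivatives in $y$ are unchanged, and these are the members of $\mathcal F_\rho$. ∎

### A.2 Proof of Theorem 3.2

The gradients $b_v=\nabla h_{t,v}(z^\star)$ of the components of $h_t$ form a basis of $\mathbb R^N$, because $h_t$ is a diffeomorphism. For $\varphi\in\mathcal F_\rho$, the chain rule and Lemma 3.1 give

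$$
\nabla\varphi(z^\star)=\sum_{v\in\widehat{\mathcal S}_\rho}\partial_v(\varphi\circ h_t^{-1})\bigl(h_t(z^\star)\bigr)\,b_v .
$$

By assumption (ii),

$$
V_\rho:=\operatorname{span}\{e_i:i\in\mathcal S_\rho\}\ \subseteq\ \operatorname{span}\{b_v:v\in\widehat{\mathcal S}_\rho\}. \tag{3}
$$

The two sides have dimensions $|\mathcal S_\rho|$ and $|\widehat{\mathcal S}_\rho|$. A strict inclusion for any $\rho$ would contradict assumption (iii), so Eq. (3) is an equality for every $\rho$.

Spans of subsets of one basis intersect in the span of their common vectors. Applying this to each of the two bases gives, for every $Q\subseteq\Lambda$,

$$
\Bigl|\bigcap_{\rho\in Q}\mathcal S_\rho\Bigr|=\dim\bigcap_{\rho\in Q}V_\rho=\Bigl|\bigcap_{\rho\in Q}\widehat{\mathcal S}_\rho\Bigr|,
$$

where all three numbers are $N$ if $Q$ is empty. The outer terms count the coordinates whose role contains $Q$. By inclusion–exclusion, for every $P\subseteq\Lambda$,

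$$
|\mathcal R_P|=\sum_{Q:\,P\subseteq Q\subseteq\Lambda}(-1)^{|Q\setminus P|}\dim\bigcap_{\rho\in Q}V_\rho=|\widehat{\mathcal R}_P|.
$$

Choose a bijection $\mathcal R_P\to\widehat{\mathcal R}_P$ for each $P$. The role classes partition $[N]$ in both models, so these bijections together form the permutation $\sigma_t$. ∎

### A.3 Proof of Corollary 3.3

At the point $z^\star$ from (a), the gradients of the members of $\mathcal F_k$ are the rows of $J_{g_t}(z^\star)$ indexed by $I_k$, so they span $\mathbb R^N_{\mathcal S_k}$. For $\mathcal F_{\mathbb B}$, the gradients are the columns of the matrices $M_{t-1}(z^\star,y)$. By (b), these have the same span as the columns of all matrices supported on $G_t$, namely $\mathbb R^N_{\mathcal S_{\mathbb B}}$. For $\mathcal F_{\mathbb C}$, the gradients are the rows of the matrices $M_t(y,z^\star)$, which likewise span $\mathbb R^N_{\mathcal S_{\mathbb C}}$. This gives (ii). Adding the inequalities in (c) gives (iii). ∎

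### A.4 Conventions on densities and domains

As in Li et al. (2026), density identities are read pointwise. This requires no further assumption. In Eq. (1), integrating all coordinates but one over a small compact box shows that each factor has a positive continuous version. That version is unique, so it depends only on the parents, and Eq. (1) then holds everywhere by continuity. The change of variables behind Eq. (2) equates two continuous versions of one conditional density, so full support makes it hold everywhere as well.

One may also add boundary points to the domains, with derivatives continuous up to the boundary. Lemma 3.1 then extends from the interior by continuity, and the other proofs are unchanged.

## B Related Work

We indicate here where the ingredients of the proof come from. None of the cited results is used as a step in it.

**Identification through sparsity.** The theorem, the model, and the pairing of span conditions with a sparsity bound are taken from Li et al. (2026). Their choice of a permutation inside the nonzero pattern of an invertible matrix follows a method used by Lachapelle et al. (2022) and Zheng et al. (2022). Zheng et al. (2025; 2026) study shared and private latents and the regions of the Venn diagram of latent supports. Role classes are such regions, with two temporal sets added to the diagram.

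**Temporal structure and sufficiency.** Removing a log-determinant by differentiating in a conditioning variable is standard in nonlinear ICA (Hyvärinen et al., 2019). Transition cross-Hessians are used by Lachapelle et al. (2026) and Li et al. (2025). The row and column form of the temporal conditions in our assumption (ii) appears, imposed at every point, in Appendix B.1 of Li et al. (2026). Their Appendix B.2 also reads zeros of the cross-Hessian from a factorized density. The temporal part of Lemma 3.1 adapts the classical fact that a score depends on the data only through a sufficient statistic, with the neighboring state as the parameter. Bounding the dimension of such a statistic by mixed derivatives of the log-likelihood goes back at least to Barankin & Katz (1959).

**Subspaces with a common basis.** Families of subspaces spanned by subsets of one basis are classical: they are the families that generate distributive lattices (Polishchuk & Positselski, 2005, Chapter 1). Recovering the membership counts of such a basis from intersection dimensions is standard linear algebra. Column spaces are also used to define partially shared structure in linear multi-view models (Yi et al., 2022). Our contribution is to reduce joint role identification to this count.
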